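# An exact law of the iterated logarithm under arbitrary matrix normalization, with applications to stochastic approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear stochastic difference equations in $\mathbf R^d$ with arbitrary non-random invertible coefficients. The noise is independent Gaussian or a martingale difference sequence satisfying Kolmogorov's condition, and it is assumed to outweigh the initial value in the long run. For every sequence of non-random normalizing matrices we determine the constant in the law of the iterated logarithm by a deterministic series test. When the constant is finite we also determine the set of limit points. The result is applied to convergent nonlinear stochastic approximation procedures at a stable root, with irregular steplengths or with several power-law time scales. In the latter case the limit set is an explicit intersection of elliptic cylinders.

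*Keywords:* Stochastic approximation; Law of the iterated logarithm; Matrix normalization; Majorizing measure; Multiple time scales

## 1. Introduction

A stochastic approximation procedure for a root $\theta$ of a function $F:\mathbf R^d\to\mathbf R^d$ is a recursion

$$X_n=X_{n-1}-\Gamma_n(F(X_{n-1})+\Psi_n)+G_nV_n,\qquad n\ge1, \tag{1}$$

with non-random gain matrices $\Gamma_n,G_n$, noise $V_n$ and bias $\Psi_n$. In the classical case $\Gamma_n=a_nI$ and $G_n=b_nI$, where

$$a_n>0,\qquad a_n\to0,\qquad \sum_n a_n=\infty. \tag{2}$$

Near a stable root the error $X_n-\theta$ is governed by a linear equation

$$Y_n=C_nY_{n-1}+W_n,\qquad n\ge1,\quad Y_0=0. \tag{3}$$

The problem of the exact almost sure (a.s.) rate of convergence is to find, for given matrices $N_n$, the value of

$$\limsup_{n\to\infty}\|N_nY_n\|. \tag{4}$$

For scalar gains and $N_n=(b_n^2a_n^{-1}\log\sum_{i\le n}a_i)^{-1/2}I$, laws of the iterated logarithm (LIL) were proved by Koval (1998) and Pelletier (1998), among others. Koval and Schwabe (2003) computed (4) under monotonicity and regularity conditions on the steplengths. Mokkadem and Pelletier (2005) proved a compact LIL, in which the limit set is an ellipsoid. For procedures with two time scales, central limit theorems and a.s. upper bounds are known (Konda and Tsitsiklis, 2004; Mokkadem and Pelletier, 2006).

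For $C_n=I$, problem (4) is the LIL for matrix-normalized sums. Buldygin and Solntsev (1997) give criteria for such sums to tend to zero or to stay bounded. For the normalization based on the largest standard deviation, Koval (2002) proved an upper bound. Koval and Schwabe (2003, Proposition 1) showed that it is attained in the Gaussian case if certain correlations decay. Self-normalized upper bounds with random covariances are given by Whitehouse et al. (2023), and the scalar LIL along subsequences is treated by Weber (1990). For Gaussian noise, the majorizing measure theorem (Fernique, 1975; Talagrand, 1987) determines (4) up to a universal factor. To our knowledge the exact value has not been determined in general.

Here we compute (4) for all non-random $N_n$ and all non-random invertible $C_n$, under the assumptions on the noise stated in Section 2. No monotonicity, regular variation or decay rate of correlations is required.

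The answer has a feature that is absent from the results just cited. Different directions of $\mathbf R^d$ may forget their past at different speeds, and a large deviation in a slow direction then limits the deviations of the fast ones. For example, suppose two blocks of coordinates are updated with steplengths $n^{-\alpha_1}$ and $n^{-\alpha_2}$, where $1/2<\alpha_1<\alpha_2<1$. Normalize each block so that its own limit set is the unit ball. Under the assumptions of Theorem 3 the joint limit set is

$$\Big\{(x_1,x_2):\ \|x_2\|^2\le1,\quad \|x_1\|^2+\frac{1-\alpha_2}{1-\alpha_1}\|x_2\|^2\le1\Big\}.$$

This is neither an ellipsoid nor a product, although the blocks are asymptotically uncorrelated. Nested constraints of this kind are familiar from the generalized random energy model (Derrida, 1985; Capocaccia et al., 1987).

Section 2 states the LIL for the linear equation (Theorem 1). Section 3 contains the upper and lower bounds for sums from which it is derived in Section 4. The nonlinear recursion (1) is treated in Section 5.

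We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\log t=\ln\max\{t,e\}$. Symmetric matrices are ordered by positive semi-definiteness. A *measure* always means a finite measure $\mu$ on $\{1,2,\dots\}$. Its total mass is $|\mu|$, and $\mu[m,n]$ is the mass of $\{m,\dots,n\}$. For sets $K_n$, $\operatorname{Ls}K_n$ is the closed set of all limits of subsequences $x_{n_j}\in K_{n_j}$. The letter $c$ stands for positive constants whose values may change.

## 2. A LIL for the linear equation (3)

Let the matrices $C_n$ be non-random and invertible. Let $D_n\ge0$ be non-random matrices with $D_1>0$, which will be the noise covariances. Put $\Phi_{nm}=C_n\cdots C_{m+1}$, $\Phi_{nn}=I$, and

$$Q_n=\sum_{i=1}^n\Phi_{ni}D_i\Phi_{ni}^\top,\qquad B_n=\Phi_{n0}^{-1}Q_n(\Phi_{n0}^{-1})^\top,\qquad \ell_n=\log\log\det B_n .$$

We assume that

$$B_n^{-1}\to0\qquad(n\to\infty). \tag{5}$$

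The noise is a martingale difference sequence for a filtration $(\mathcal F_n)$ and satisfies one of the following conditions.

**(G)** The $W_n$ are independent Gaussian vectors with covariances $D_n$, and they generate the filtration.

**(K)** $\mathbf E(W_nW_n^\top\mid\mathcal F_{n-1})=D_n$ and $\|Q_n^{-1/2}W_n\|\le\varepsilon_n\ell_n^{-1/2}$, with non-random $\varepsilon_n\to0$.

**(M)** $W_n=G_nV_n$ and $D_n=G_nDG_n^\top$, where $G_n$ and $D>0$ are non-random and $(V_n)$ is a martingale difference sequence. There are non-random $T_n\ge1$ with $T_n\|Q_n^{-1/2}G_n\|\ell_n^{1/2}\to0$ such that, a.s., $\|V_n\|\le T_n$ for all large $n$,

$$\sup_n\mathbf E(\|V_n\|^2\mid\mathcal F_{n-1})<\infty\quad\text{and}\quad \mathbf E(V_nV_n^\top1_{\{\|V_n\|\le T_n\}}\mid\mathcal F_{n-1})\to D .$$

For $1\le m\le n$ define

$$h_{nm}(y)=\tfrac12\,y^\top Q_n^{-1}\Phi_{nm}Q_m\Phi_{nm}^\top Q_n^{-1}y .$$

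The cheapest way of steering (3) to the point $y$ at time $n$ has quadratic cost $h_{nn}(y)$, and $h_{nm}(y)$ is the part of this cost spent by time $m$. To a measure $\mu$ we attach the symmetric convex sets

$$K_n(\mu)=\{y:\ h_{nm}(y)\le u_\mu(m,n),\ 1\le m\le n\},\qquad u_\mu(m,n)=\ln\Big(1+\frac1{\mu[m,n]}\Big), \tag{6}$$

where $1/0=\infty$.

Let $(N_n)$ be any sequence of non-random matrices with $d$ columns and a fixed number of rows. For $r>0$ put $\sigma_0(r)=0$ and

$$\sigma_n(r)=\max\Big\{\sigma_{n-1}(r),\ \sup_{\|N_ny\|>r}\ \min_{1\le m\le n}\Big(\sigma_{m-1}(r)+\frac1{e^{h_{nm}(y)}-1}\Big)\Big\}, \tag{7}$$

where an empty supremum is $0$. These numbers are finite, and they are the partial sums of a series with non-negative terms. Define

$$L=\inf\Big\{r>0:\ \lim_{n\to\infty}\sigma_n(r)<\infty\Big\}\in[0,\infty].$$

**Theorem 1.** *Assume (5) and either (G) or (K).*

(a) *For every measure $\mu$ and every $\varepsilon>0$, a.s. $Y_n\in(1+\varepsilon)K_n(\mu)$ for all large $n$.*

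(b) *We have*

$$\limsup_{n\to\infty}\|N_nY_n\|=L=\min_\mu\ \limsup_{n\to\infty}\ \sup_{y\in K_n(\mu)}\|N_ny\|\qquad a.s. \tag{8}$$

(c) *If $L<\infty$, the set of limit points of $(N_nY_n)$ is a.s. equal to*

$$\bigcap_\mu\operatorname{Ls}N_nK_n(\mu). \tag{9}$$

*Under (5) and (M), assertion (a) remains true, and so do (b) and (c) whenever $L<\infty$.*

We comment on the assumptions. Condition (5) says that the effect $\Phi_{n0}y$ of an initial value is negligible on the scale $Q_n^{1/2}$. It cannot be dropped. If it fails, then $\lambda^\top B_n\lambda$ is bounded for some $\lambda\ne0$. Under (G), $\lambda^\top\Phi_{n0}^{-1}Y_n$ then converges to a non-degenerate Gaussian variable, and (4) is random.

Condition (K) is the matrix form of the condition of Kolmogorov (1929), extended to scalar martingales by Stout (1970). Even for $d=1$, bounded $\varepsilon_n$ would not suffice (Marcinkiewicz and Zygmund, 1937). Condition (M) allows unbounded noise whose conditional covariance converges at an unspecified rate, as is usual in stochastic approximation.

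The proof of (b) uses only that $y\mapsto\|N_ny\|$ is a seminorm. So, under (G) or (K), any non-random symmetric convex bodies that a.s. contain $Y_n$ for large $n$ must contain $(1-o(1))K_n(\mu)$ for some $\mu$. In this sense (6) lists all a.s. bounds.

The theorem also covers regression with a fixed design $(x_i)$ and independent standard normal errors $e_i$. Take $C_n=I$ and $W_i=x_ie_i$, and pool the first observations. The least squares error is $B_n^{-1}Y_n$, and (5) is the necessary and sufficient condition for strong consistency (Anderson and Taylor, 1976). Thus (8) gives the exact constant for every non-random sequence of contrasts and every consistent design.

## 3. Auxiliary results

Throughout this section $C_n=I$ and (5) holds. We write $Z_n$ for $W_n$ and $S_n$ for $Y_n$, so that $Q_n=B_n=D_1+\dots+D_n$, and we set $B_0=0$. Definition (6) becomes

$$B_n\lambda\in K_n(\mu)\iff \lambda^\top B_m\lambda\le2u_\mu(m,n)\quad\text{for }1\le m\le n. \tag{10}$$

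Let $\mathcal E_n=\{x:\|B_n^{-1/2}x\|\le1\}$.

**Proposition 1.** *Assume (G), or (K) with the weaker requirement $\mathbf E(Z_nZ_n^\top\mid\mathcal F_{n-1})\le D_n$. Then, for every $\mu$ and $\varepsilon>0$, a.s. $S_n\in(1+\varepsilon)K_n(\mu)$ for all large $n$.*

**Proposition 2.** *Assume (G) or (K). Let $O_n$ be Borel sets with $\mathbf P(S_n\in O_n\text{ infinitely often})<1$, and let $q>1$. Then there are a measure $\mu$ and a constant $R$ such that, for all large $n$, the set $K_n(\mu)$ is bounded and*

$$x+R\,\mathcal E_n\not\subset O_n\qquad\text{for every }x\in q^{-2}K_n(\mu).$$

The proofs require three lemmas. We shall repeatedly use that

$$u_\mu(m,n)\ge\ln(1+1/|\mu|)>0\qquad\text{and}\qquad\inf_{n\ge m}u_\mu(m,n)\to\infty\quad(m\to\infty). \tag{11}$$

**Lemma 1.** (i) *For every $\mu$ and $R$ we have $R\,\mathcal E_n\subset K_n(\mu)$ for all large $n$.*

(ii) *There is a measure $\mu_*$ such that $B_n\lambda\in K_n(\mu_*)$ implies $\lambda^\top B_m\lambda\le c\,\ell_m$ for all $m\le n$, and such that $\sup\{\|\lambda\|:B_n\lambda\in K_n(\mu_*)\}\to0$.*

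(iii) *For any measures $\mu_1,\mu_2,\dots$ there is a measure $\mu$ such that, for each $j$, $K_n(\mu)\subset K_n(\mu_j)$ for all large $n$.*

**Proof.** (i) Let $\lambda^\top B_n\lambda\le R^2$. By (11), the inequalities in (10) hold for $m\ge M$, where $M$ does not depend on $n$. For $m<M$ they hold when $n$ is large, because $\|\lambda\|^2\le R^2\|B_n^{-1}\|\to0$.

(ii) For $k\le m$ the eigenvalues of $B_k^{-1}B_m$ are at least $1$, and hence

$$B_m\le(\det B_m/\det B_k)\,B_k. \tag{12}$$

For each $j\ge1$ put mass $j^{-2}$ at the first element, if there is one, of the group
$$\{m:\ j-1\le\ln(\det B_m/\det B_1)<j\}.$$
Put a further mass $j^{-2}$ at an index $n_j$ with $B_{n_j}\ge jI$. Call the resulting measure $\mu_*$, and let $B_n\lambda\in K_n(\mu_*)$. For $m\le n$ in the $j$th group, (12) gives $\lambda^\top B_m\lambda\le2e\ln(1+j^2)\le c\,\ell_m$. For $n\ge n_j$ we get $j\|\lambda\|^2\le2\ln(1+j^2)$.

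(iii) Choose $M_j$ with $\mu_j[M_j,\infty)\le2^{-j}$, and add to $\mu_*$ the restrictions of all the $\mu_j$ to $[M_j,\infty)$. The constraints for the resulting $\mu$ imply those for $\mu_j$ with $m\ge M_j$. Those with $m<M_j$ hold for large $n$ by (ii) and (11). □

Next we consider

$$\zeta_m=\sup_{n\ge m}\|B_m^{1/2}B_n^{-1}S_n\|.$$

The following lemma shows that the supremum has essentially the same tail bound as its first term. The orthogonality relation (14) in the proof is the one behind the consistency theory of least squares (Anderson and Taylor, 1976; Lai et al., 1979).

**Lemma 2.** *Let $(Z_i)$ be martingale differences with conditional covariances at most $D_i$. Assume either that $\|B_i^{-1/2}Z_i\|\le b$ for all $i$, or that the $Z_i$ are independent and Gaussian, in which case put $b=0$. For every $\varepsilon>0$ there are $c,\delta>0$, depending only on $\varepsilon$ and $d$, such that*

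$$\mathbf P(\zeta_m>(1+\varepsilon)r)\le c\,e^{-r^2/2}\qquad\text{for all }m\ge1\text{ and all }r\ge1\text{ with }br\le\delta.$$

**Proof.** We use the inequality of Freedman (1975), or its Gaussian counterpart. If non-random vectors $f_i$ satisfy $\sum_if_i^\top D_if_i\le s^2$ and $\sup_if_i^\top B_if_i\le\beta^2$, then

$$\mathbf P\Big(\sup_n\Big|\sum_{i\le n}f_i^\top Z_i\Big|>x\Big)\le2\exp\Big(-\frac{x^2}{2s^2+2\beta bx}\Big). \tag{13}$$

By passing to a finite net of the unit sphere, it suffices to bound $\sup_{n\ge m}|\xi_n|$, where
$$\xi_n=w_n^\top S_n,\qquad w_n=B_n^{-1}B_m^{1/2}v,\qquad\|v\|=1.$$
The numbers $v_n=w_n^\top B_nw_n$ are positive and non-increasing, with $v_m=1$. For $m\le k\le n$ we have $w_n^\top B_kw_k=v_n$, and therefore

$$(w_n-w_k)^\top B_k(w_n-w_k)+w_n^\top(B_n-B_k)w_n=v_k-v_n. \tag{14}$$

Put $\eta_n=\sum_{i\le n}(w_n-w_{i\vee m})^\top Z_i$. Then

$$\xi_n-\xi_k=\sum_{k<i\le n}w_i^\top Z_i+(\eta_n-\eta_k),\qquad \eta_n-\eta_k=\sum_{i\le n}(w_n-w_{i\vee k})^\top Z_i .$$

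By (14), the coefficients of $\xi_n-\xi_k$ admit $s^2=v_k-v_n$ in (13). Applying (14) to consecutive indices shows that those of $\sum_{k<i\le n}w_i^\top Z_i$ admit the same $s^2$, with $\beta=1$. By the triangle inequality those of $\eta_n-\eta_k$ admit $s^2=4(v_k-v_n)$, and by (14) they admit $\beta^2=v_k-v_n$. Hence

$$\mathbf P\big(|\eta_n-\eta_k|>x\sqrt{v_k-v_n}\big)\le2\exp\big(-x^2/(8+2bx)\big). \tag{15}$$

Let $\pi_j(n)$ be the first $k\ge m$ for which $v_k$ lies in the same interval $((l-1)2^{-j},l2^{-j}]$ as $v_n$. It takes at most $2^j$ values, and it is determined by $\pi_{j+1}(n)$. For fixed $n$ and large $j$ we have $v_{\pi_j(n)}=v_n$, so that $\eta_{\pi_j(n)}=\eta_n$ a.s. Thus, for any $J\ge1$,

$$|\xi_n|\le|\xi_{\pi_J(n)}|+\Big|\sum_{\pi_J(n)<i\le n}w_i^\top Z_i\Big|+\sum_{j\ge J}|\eta_{\pi_{j+1}(n)}-\eta_{\pi_j(n)}| .$$

Let $br\le\delta=2^{-1-J/2}$. By (13) and (15), the following bounds hold simultaneously for all $n\ge m$.

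- The first term is at most $(1+\delta)r$, except with probability $2^{J+1}e^{-r^2/2}$.
- The second is at most $2^{1-J/2}r$, except with probability $2^{J+1}e^{-r^2}$.
- The $j$th summand of the third is at most $10j2^{-j/2}r$, except with probability $2^{j+2}e^{-3jr^2}$.

The exceptional probabilities add up to at most $c\,e^{-r^2/2}$. For $J$ large the bounds add up to at most $(1+\varepsilon)r$. □

**Lemma 3.** *Under the assumptions of Proposition 1, let $(m_j,u_j)$ be non-random pairs with $0<u_j\le\ell_{m_j}$ and $\sum_je^{-(1+\varepsilon)u_j}<\infty$ for every $\varepsilon>0$. Then $\limsup_j\zeta_{m_j}^2/(2u_j)\le1$ a.s.*

**Proof.** For large integers $s$ let $k(s)$ be the last index $k$ with $\ell_k<2^s$. Since $\mathbf E\|B_k^{-1/2}S_k\|^2\le d$, the series $\sum_s2^{-s}\|B_{k(s)}^{-1/2}S_{k(s)}\|^2$ converges a.s.

Note that $u_j\to\infty$. Given a large $j$, choose $s$ with $2^s\le u_j<2^{s+1}$ and put $k=k(s)$, so that $k<m_j$. For $n\ge m_j$,

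$$\|B_{m_j}^{1/2}B_n^{-1}S_k\|\le\|B_k^{-1/2}S_k\|=o(u_j^{1/2})\qquad\text{a.s.}$$

Lemma 2 applies to the remaining summands $Z_i1_{\{i>k\}}$, with $b=o(u_j^{-1/2})$ and $r^2=2(1+\varepsilon)u_j$. The Borel–Cantelli lemma completes the proof. □

**Proof of Proposition 1.** Fix $\varepsilon>0$, and group the indices $m$ according to the value $j$ of $\lfloor\varepsilon^{-1}\ln\det B_m\rfloor$. Let $m_j$ be the first element of a non-empty group. For $m$ in this group, (12) gives $\zeta_m^2\le e^\varepsilon\zeta_{m_j}^2$. For large $j$ we have $\ell_{m_j}\ge\ln(j\varepsilon)$, so Lemma 3 applies with $u_j=\ell_{m_j}$. As $\varepsilon$ is arbitrary,

$$\limsup_{m\to\infty}\zeta_m^2/(2\ell_m)\le1\qquad\text{a.s.} \tag{16}$$

In particular, all $\zeta_m$ are finite.

For $s=1,2,\dots$ let $J_s$ be the set of those $k$ for which the interval $(\mu[1,k-1],\mu[1,k]]$ contains a multiple of $e^{-s}$. This set has at most $|\mu|e^s$ elements. It meets every interval $[m,n]$ of mass at least $e^{-s}$. Apply Lemma 3 to the pairs $(k,s)$ with $k\in J_s$ and $\ell_k\ge s$, and apply (16) to the other $k\in J_s$. We obtain that a.s.

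$$\max_{k\in J_s}\zeta_k^2\le2(1+\varepsilon)s\qquad\text{for all large }s.$$

Let $\lambda_n=B_n^{-1}S_n$. If $\mu[m,n]>0$ and $s=\lceil u_\mu(m,n)\rceil$, then $[m,n]$ contains some $k\in J_s$, and
$$\lambda_n^\top B_m\lambda_n\le\lambda_n^\top B_k\lambda_n\le\zeta_k^2.$$
By (11), there is a random $M$ such that

$$\lambda_n^\top B_m\lambda_n\le2(1+2\varepsilon)u_\mu(m,n)\qquad\text{for }M\le m\le n. \tag{17}$$

Using (17) with $\mu=\mu_*$ and $m=n_j$, as in Lemma 1(ii), we find that $\lambda_n\to0$ a.s. By (11), inequality (17) therefore extends to $m<M$ when $n$ is large. The assertion now follows from (10). □

For the converse we take for $\mu$ essentially the law of the first hitting time. The use of the law of a random index as a majorizing measure goes back to Fernique. Comparing the laws of a stopping time under two measures is a standard device of sequential analysis (cf. Farrell, 1964).

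**Proof of Proposition 2.** Choose $n_0$ and $\eta>0$ such that $\tau=\inf\{n\ge n_0:S_n\in O_n\}$ satisfies $\mathbf P(\tau<\infty)\le1-3\eta$. Put

$$\mu\{n\}=\mathbf P(\tau=n)+\mu_*\{n\},\qquad R=M^{1/2}+(2d/\eta)^{1/2},$$

where $M\ge2$ is a large constant chosen below. The sets $K_n(\mu)$ are bounded by Lemma 1(ii).

Suppose that $n\ge n_0$, $x=B_n\lambda\in q^{-2}K_n(\mu)$ and $x+R\,\mathcal E_n\subset O_n$. Write $e_m=\lambda^\top B_m\lambda$, and let $k$ be the last index in $\{0,\dots,n\}$ with $e_k\le M$.

We change the law of $Z_{k+1},\dots,Z_n$. Let $\tilde{\mathbf P}$ have density $\prod_{k<i\le n}\rho_i$ with respect to $\mathbf P$, where

$$\rho_i=\exp\big(\lambda^\top Z_i-\tfrac12\lambda^\top D_i\lambda\big)\ \text{ under (G)},\qquad \rho_i=1+\lambda^\top Z_i\ \text{ under (K)}.$$

For $k<i\le n$, Lemma 1(ii) gives $M<e_i\le c\,\ell_i$. So these indices $i$ are large when $M$ is large, and under (K) we have $|\lambda^\top Z_i|\le c\,\varepsilon_i$. We can therefore choose $M$, independently of $n$ and $\lambda$, so that under (K) the variable $y=\lambda^\top Z_i$ satisfies
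$$|y|<1\qquad\text{and}\qquad(1+y)^q\le1+qy+\tfrac12q^2(q-1)y^2.$$
Under either condition it follows that

$$\Big(\mathbf E\prod_{k<i\le m}\rho_i^{\,q}\Big)^{1/q}\le\exp\big(\tfrac12q(q-1)e_m\big),\qquad k<m\le n. \tag{18}$$

Under $\tilde{\mathbf P}$, the conditional mean of $Z_i$ is $0$ for $i\le k$ and exactly $D_i\lambda$ for $k<i\le n$. Its conditional covariance is at most $2D_i$. Thus $S_n$ has mean $x-B_k\lambda$ and covariance at most $2B_n$. Moreover $\|B_n^{-1/2}B_k\lambda\|^2\le e_k\le M$. By Chebyshev's inequality,

$$\tilde{\mathbf P}(\tau\le n)\ge\tilde{\mathbf P}(S_n\in x+R\,\mathcal E_n)\ge1-\eta. \tag{19}$$

On the other hand, $\tilde{\mathbf P}(\tau\le k)=\mathbf P(\tau\le k)\le1-3\eta$. Split $\{k+1,\dots,n\}$ into the intervals
$$I_j=\{m\le n:\ q^jM<e_m\le q^{j+1}M\},\qquad j\ge0.$$
If $I_j$ is non-empty with first element $m$, then (10) gives $2u_\mu(m,n)\ge q^4e_m$. Hence

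$$\mathbf P(\tau\in I_j)\le\mu[m,n]\le2\exp(-q^{j+4}M/2).$$

The event $\{\tau\in I_j\}$ is determined at the last index of $I_j$. So Hölder's inequality and (18) give

$$\tilde{\mathbf P}(\tau\in I_j)\le\mathbf P(\tau\in I_j)^{(q-1)/q}\exp\big(\tfrac12(q-1)q^{j+2}M\big)\le2\exp\big(-\tfrac12(q-1)^2q^{j+2}M\big).$$

For $M$ large these bounds sum to at most $\eta$. Then $\tilde{\mathbf P}(\tau\le n)\le1-2\eta$, which contradicts (19). □

## 4. Proof of Theorem 1

We have $Y_n=\Phi_{n0}S_n$ with $S_n=\sum_{i\le n}\Phi_{i0}^{-1}W_i$. This change of coordinates preserves the functions $h_{nm}$ and the three noise conditions. We may therefore assume $C_n=I$ and use the notation of Section 3.

Let $L_*$ be the right-hand side of (8), read as an infimum. The infimum is attained, by Lemma 1(iii). In Steps 2 and 3 we assume (G) or (K), so that (a) is Proposition 1.

*Step 1: $L=L_*$.* Put $\varphi(h)=1/(e^h-1)$. A vector $y\ne0$ belongs to $K_n(\mu)$ if and only if

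$$\mu[1,n]\le\min_{m\le n}\big(\mu[1,m-1]+\varphi(h_{nm}(y))\big). \tag{20}$$

Suppose $\sigma_n(r)$ is bounded, and define $\mu$ by $\mu[1,n]=\sigma_n(r)$. Suppose some $y\in K_n(\mu)$ had $\|N_ny\|>r$. Then $ty$, with $t<1$ close to $1$, would be admissible in (7) and would satisfy (20) strictly. This contradicts (7). Hence $L_*\le r$.

Conversely, let $r>L_*$. There is a measure $\mu$ with $K_n(\mu)\subset\{y:\|N_ny\|\le r\}$ for large $n$. After adding large masses at finitely many points, this holds for all $n$. We show by induction that $\sigma_n(r)\le\mu[1,n]$. If $\|N_ny\|>r$, then (20) fails, so that for some $m\le n$

$$\sigma_{m-1}(r)+\varphi(h_{nm}(y))\le\mu[1,m-1]+\varphi(h_{nm}(y))<\mu[1,n].$$

This gives the induction step. Hence $L\le r$.

*Step 2: proof of (b).* By (a), $\limsup\|N_nS_n\|\le L_*$ a.s. Suppose that $\mathbf P(\limsup\|N_nS_n\|<r)>0$ for some finite $r$. Apply Proposition 2 to $O_n=\{x:\|N_nx\|>r\}$, and let $r_n=\sup_{x\in K_n(\mu)}\|N_nx\|$, which is finite for large $n$.

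By Lemma 1(i), for each $\varepsilon>0$ we have $R\,\mathcal E_n\subset\varepsilon K_n(\mu)$ for large $n$. Proposition 2 then yields $q^{-2}r_n\le r+\varepsilon r_n$. Thus $L_*\le q^2r$ for every $q>1$, and $L_*\le r$. This proves (8).

*Step 3: proof of (c).* Fix a countable base of open balls. Call one of these balls $O$ *rare* if $\mathbf P(N_nS_n\in O\text{ infinitely often})<1$. For each rare $O$ and each rational $q>1$, Proposition 2 applied to $O_n=\{x:N_nx\in O\}$ gives a measure $\mu_{O,q}$ and a constant $R$.

Apply Lemma 1(iii) to all these measures together with a minimizer in (8), and call the result $\mu$. The sets $N_nK_n(\mu)$ are uniformly bounded for large $n$. So $N_n\mathcal E_n$ shrinks to $\{0\}$, by Lemma 1(i).

We claim that no rare ball meets $\operatorname{Ls}N_nK_n(\mu)$. Otherwise $N_nx_n\to y\in O$ along a subsequence, with $x_n\in K_n(\mu)$ and $O$ rare. Choose a rational $q>1$ with $q^{-2}y\in O$. For large $n$ in the subsequence, $x_n\in K_n(\mu_{O,q})$ and $q^{-2}x_n+R\,\mathcal E_n\subset O_n$. This is a contradiction.

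Hence, a.s., every point of $\operatorname{Ls}N_nK_n(\mu)$ is a limit point of $(N_nS_n)$. By (a), for each measure $\mu'$ the limit points lie a.s. in $\operatorname{Ls}N_nK_n(\mu')$. So the limit set equals $\operatorname{Ls}N_nK_n(\mu)$, which equals (9).

*Step 4: condition (M).* Put $g_n=\mathbf E(V_n1_{\{\|V_n\|\le T_n\}}\mid\mathcal F_{n-1})$. Since $V_n$ is conditionally centred,

$$\|g_n\|^2\le\mathbf E(\|V_n\|^2\mid\mathcal F_{n-1})\,\mathbf P(\|V_n\|>T_n\mid\mathcal F_{n-1}).$$

By Lévy's conditional Borel–Cantelli lemma, $\sum\|g_n\|^2<\infty$ a.s. The martingale differences $V_n'=V_n1_{\{\|V_n\|\le T_n\}}-g_n$ therefore have conditional covariances $D_n'\to D$.

Put $\tilde V_n=D^{1/2}(D_n')^{-1/2}V_n'$ if $D_n'\ge D/2$. Otherwise let $\tilde V_n$ be $D^{1/2}$ times a vector of independent random signs, on an enlarged probability space. Then $(G_n\tilde V_n)$ satisfies (K), and the theorem holds for $\tilde S_n=\sum_{i\le n}G_i\tilde V_i$. For all large $n$,

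$$V_n=\tilde V_n+g_n+E_n\tilde V_n,\qquad E_n=(D_n')^{1/2}D^{-1/2}-I\to0.$$

By the Cauchy–Schwarz inequality, $\|B_n^{-1/2}\sum_{i\le n}G_ig_i\|^2\le c\sum_i\|g_i\|^2$. Moreover, for each $\varepsilon>0$, Proposition 1 applies to the martingale differences
$$\varepsilon^{-1}G_nE_n\tilde V_n1_{\{\|D^{-1/2}E_nD^{1/2}\|\le\varepsilon\}}.$$
The finitely many exceptional indices contribute a fixed vector, which lies in $\mathcal E_n$ for large $n$. Together with Lemma 1(i), this shows that for every $\mu$, a.s.

$$S_n-\tilde S_n\in3\varepsilon K_n(\mu)\qquad\text{for all large }n.$$

Assertion (a) follows. If $L<\infty$, we take a minimizer $\mu$ in (8) and obtain $N_n(S_n-\tilde S_n)\to0$ a.s. This gives (b) and (c). □

## 5. A LIL for the nonlinear equation (1)

Throughout this section we make the usual consistency assumption

$$X_n\to\theta\qquad\text{a.s.} \tag{21}$$

We call a matrix *stable* if its eigenvalues have positive real parts. If $H-\kappa I$ is stable, Lyapunov's equation provides a norm in which

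$$|(I-aH)x|\le(1-\kappa a)|x|\qquad\text{for all }x\text{ and all small }a>0. \tag{22}$$

**Lemma 4.** *Let each of the sequences $(a_n^j)$, $1\le j\le k$, satisfy (2), and let $\kappa>0$. Suppose that $z_n^j\ge0$ and that, for large $n$,*

$$z_n^j\le(1-\kappa a_n^j)z_{n-1}^j+a_n^j\delta_n\big(1+\max_iz_{n-1}^i\big).$$

*If $\delta_n\le\kappa/2$ for large $n$, the $z_n^j$ are bounded. If $\delta_n\to0$, they tend to $0$.*

**Proof.** In the first case $\max\{1,z_n^1,\dots,z_n^k\}$ is eventually non-increasing. In the second case it follows that $z_n^j\le(1-\kappa a_n^j)z_{n-1}^j+o(a_n^j)$, and the Toeplitz lemma applies. □

We first treat scalar steplengths, with no monotonicity or regularity condition on $a_n$ or $G_n$.

**Theorem 2.** *Let $\Gamma_n=a_nI$, and assume (2) and (21). Let $F(x)=A(x-\theta)+o(\|x-\theta\|)$ as $x\to\theta$, where $A-\kappa I$ is stable for some $\kappa\ge0$. Suppose that the matrices $C_n=I-a_nA$ are invertible and that, with $W_n=G_nV_n$, we have $D_1>0$, (5), and one of (G), (K), (M).*

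*Let $c_n>0$ be non-random numbers with $c_n\ge(1-\kappa a_n)c_{n-1}$ for large $n$, and let $\Psi_n=o(c_n+\|X_{n-1}-\theta\|)$ a.s. If the constant $L$ for $N_n=c_n^{-1}I$ is finite, then*

$$\limsup_{n\to\infty}\|X_n-\theta\|/c_n=L\qquad a.s.,$$

*and the set of limit points of $(X_n-\theta)/c_n$ is a.s. given by (9).*

**Proof.** Choose $\kappa'>\kappa$ with $A-\kappa'I$ stable, and take the corresponding norm from (22). Put $z_n=|X_n-\theta-Y_n|/c_n$. By Theorem 1, $Y_n=O(c_n)$ a.s. Subtracting (3) from (1) gives

$$z_n\le(1-(\kappa'-\kappa)a_n)z_{n-1}+a_n\,o(1+z_{n-1}).$$

By Lemma 4, $z_n\to0$ a.s., and the assertions follow from Theorem 1. □

**Remark.** The condition on $c_n$ only asks that the norming decrease more slowly than the noise-free linear recursion. Our noise conditions differ from those of Koval and Schwabe (2003), who admit, for regular steplengths, any noise with a sufficiently accurate strong Gaussian approximation.

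We now turn to several time scales. Split the coordinates into $k$ blocks, and let $\Psi_n=0$ and

$$\Gamma_n=G_n=\operatorname{diag}(a_n^1I,\dots,a_n^kI),\quad a_n^j=n^{-\alpha_j},\quad 0<\alpha_1<\dots<\alpha_k\le1,\quad\alpha_k<2\alpha_1. \tag{23}$$

Superscripts refer to blocks. Put $\ell_n^j=\log\sum_{i\le n}a_i^j$. We assume that

$$F(x)=A(x-\theta)+O(\|x-\theta\|^2)\quad(x\to\theta),\qquad A=MHU. \tag{24}$$

Here $M$ is block lower triangular and $U$ is block upper triangular, both with identity diagonal blocks, and $H=\operatorname{diag}(H_1,\dots,H_k)$. Thus the $H_j$ are the successive Schur complements of $A$. Let $\bar H_j=H_j$ if $\alpha_j<1$, and $\bar H_j=H_j-\frac12I$ if $\alpha_j=1$.

The noise is a martingale difference sequence such that, for some $p>2/\alpha_1$ and a non-random $D>0$,

$$\mathbf E(V_nV_n^\top\mid\mathcal F_{n-1})\to D,\qquad\sup_n\mathbf E(\|V_n\|^p\mid\mathcal F_{n-1})<\infty\qquad\text{a.s.} \tag{25}$$

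**Theorem 3.** *Assume (21) and (23)–(25), and let every $\bar H_j$ be stable. Put $\tilde D=M^{-1}D(M^{-1})^\top$ and*

$$\Sigma_j=\int_0^\infty e^{-\bar H_jt}\,\tilde D^{jj}\,e^{-\bar H_j^\top t}\,dt .$$

*Then the set of limit points of the vector $\Xi_n$ with blocks $(X_n^j-\theta^j)/(2a_n^j\ell_n^j)^{1/2}$ is a.s.*

$$\Big\{(x_1,\dots,x_k):\ x_j^\top\Sigma_j^{-1}x_j+\sum_{i>j}\frac{1-\alpha_i}{1-\alpha_j}\,x_i^\top\Sigma_i^{-1}x_i\le1,\quad1\le j\le k\Big\}. \tag{26}$$

**Proof.** Consider (3) with $C_n=I-\Gamma_nH$ and $W_n=\Gamma_nM^{-1}V_n$, where the finitely many singular $C_n$ are replaced by $I$. Put
$$\Delta_n=\operatorname{diag}((2\ell_n^j)^{1/2}I),\qquad N_n=\Delta_n^{-1}\Gamma_n^{-1/2}.$$
Fix $\gamma$ with $\max\{1/p,\alpha_k/4\}<\gamma<\alpha_1/2$. We show that $N_nY_n$ has the limit set (26), and then that $\Xi_n-N_nY_n\to0$.

*Step 1: covariances.* For $i\le j$ put $P_n=Q_n^{ij}/a_n^j$. The recursion $Q_n=C_nQ_{n-1}C_n^\top+\Gamma_n\tilde D\Gamma_n$ gives

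$$P_n=P_{n-1}-a_n^i\big(\mathcal LP_{n-1}-\tilde D^{ij}+o(\|P_{n-1}\|)\big).$$

Here $\mathcal LP=\bar H_jP+P\bar H_j^\top$ if $i=j$, and $\mathcal LP=H_iP$ if $i<j$. Both operators are stable. By (22) and Lemma 4, $P_n\to\mathcal L^{-1}\tilde D^{ij}$.

Consequently $\bar Q_n=\Gamma_n^{-1/2}Q_n\Gamma_n^{-1/2}$ tends to $\Sigma=\operatorname{diag}(\Sigma_j)>0$, and its off-diagonal blocks decay like a power of $n$. Hence also $\Delta_n^{-1}\bar Q_n\Delta_n\to\Sigma$.

The matrix $\bar\Phi_{nm}=\Gamma_n^{-1/2}\Phi_{nm}\Gamma_m^{1/2}$ is block diagonal. Its $j$th block is a product of factors $I-a_i^j(\bar H_j+o(1))$. With $t_{nm}^j=\sum_{m<i\le n}a_i^j$ and some $\kappa>0$, we get

$$\|\bar\Phi_{nm}^j\|\le c\,e^{-\kappa t_{nm}^j},\qquad\|\bar\Phi_{nm}^j-I\|\le e^{c\,t_{nm}^j}-1. \tag{27}$$

The first bound implies (5). Moreover $\ell_n=O(\log n)$ and $\|Q_n^{-1/2}\Gamma_n\|=O(n^{-\alpha_1/2})$. So (25) implies (M) with $T_n=n^\gamma$.

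Write $|v|_j^2=v^\top\Sigma_jv$, and parametrize $y=Q_n\Gamma_n^{-1/2}\Delta_nz$ with $z=(z_1,\dots,z_k)$. Then $N_ny=(\Sigma+o(1))z$, and

$$h_{nm}(y)=(1+o(1))\sum_j\ell_n^j\,\big|(\bar\Phi_{nm}^j)^\top z_j\big|_j^2,\qquad\big|(\bar\Phi_{nm}^j)^\top z_j\big|_j\le(1+o(1))|z_j|_j. \tag{28}$$

In (28) the terms $o(1)$ are bounded and tend to $0$ as $m\to\infty$, uniformly in $n\ge m$ and in $z$. The inequality comes from $\bar\Phi_{nm}\bar Q_m\bar\Phi_{nm}^\top\le\bar Q_n$.

*Step 2: the set (9) is contained in (26).* Take $\mu\{n\}=1/(n\log n(\log\log n)^2)$. For given $j$, let $m=n-\lfloor n^{\alpha_j}/\log\log n\rfloor$. Then $u_\mu(m,n)\sim\ell_n^j$, and $t_{nm}^i\to0$ for $i\ge j$. By (27) and (28), $y\in K_n(\mu)$ implies

$$\sum_{i\ge j}\ell_n^i|z_i|_i^2\le(1+o(1))\ell_n^j,\qquad1\le j\le k.$$

For $i>j$ we have $\ell_n^i/\ell_n^j\to(1-\alpha_i)/(1-\alpha_j)$. Hence $L<\infty$, and $\operatorname{Ls}N_nK_n(\mu)$ lies in (26).

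*Step 3: the reverse inclusion.* Let $\mu$ be arbitrary, and give each index $i$ the weight $\pi\{i\}=1/i$. For large $N$ put $\vartheta=3(1+|\mu|)/\ln N$. Call $n\le N$ *bad* if $\mu[m,n]>\vartheta\,\pi[m,n]$ for some $m\le n$.

Selecting such intervals successively from the right, we cover the bad indices by disjoint ones. So the bad indices have total weight at most $|\mu|/\vartheta\le\frac13\ln N$, and some $n\in[N^{1/2},N]$ is not bad. Thus, for infinitely many $n$,

$$\mu[m,n]\le c\,\pi[m,n]/\ln n\qquad\text{for all }m\le n. \tag{29}$$

Fix $z$ such that $\Sigma z$ satisfies all the inequalities in (26) strictly. We show that the corresponding $y$ lies in $K_n(\mu)$ for all large $n$ satisfying (29).

Given $m\le n$, call block $i$ *active* if $t_{nm}^i\le(\ell_n^i)^{1/2}$. By (27), the inactive blocks contribute $o(1)$ to $h_{nm}(y)$, uniformly in $m$. If no block is active, the constraint at $m$ holds by (11).

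Otherwise let $j$ be the first active block. Then $m\to\infty$ with $n$, and $m\sim n$ if $\alpha_j<1$. Since $\pi[m,n]\le m^{\alpha_j-1}(1+t_{nm}^j)$, (29) gives

$$\mu[m,n]\le c\,n^{\alpha_j-1}(\ell_n^j)^{1/2}/\ln n,\qquad\text{and so}\qquad u_\mu(m,n)\ge(1+o(1))\ell_n^j.$$

By (28), $h_{nm}(y)\le(1+o(1))\sum_{i\ge j}\ell_n^i|z_i|_i^2+o(1)$. By the choice of $z$, this is less than $u_\mu(m,n)$ for large $n$.

Hence $\Sigma z\in\operatorname{Ls}N_nK_n(\mu)$. This set is closed, so it contains (26). By Theorem 1, the limit set of $N_nY_n$ is (26) a.s.

*Step 4: linearization.* We separate the scales by a triangular substitution, in the spirit of Konda and Tsitsiklis (2004). Let $M_n=\Gamma_nM\Gamma_n^{-1}$, which tends to $I$, and let $\hat X_n=M_n^{-1}(X_n-\theta)$. By (24),

$$\hat X_n=(M_n^{-1}M_{n-1}-\Gamma_nHUM_{n-1})\hat X_{n-1}+\Gamma_nM^{-1}V_n+\Gamma_nO(\|\hat X_{n-1}\|^2).$$

For $i>j$, the $(i,j)$ block of $M_n$ is $O(a_n^i/a_n^j)$, and that of $M_n^{-1}M_{n-1}$ is $O(a_n^i/(na_n^j))$. Both matrices are block lower triangular with identity diagonal blocks. Since $1/n\le a_n^i$, the difference $R_n=\hat X_n-Y_n$ satisfies, for large $n$,

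$$R_n^i=(I-a_n^iH_i)R_{n-1}^i+a_n^i\Big(\sum_jE_n^{ij}\hat X_{n-1}^j+O(\|\hat X_{n-1}\|^2)\Big). \tag{30}$$

Here, for some $\delta>0$,
$$E_n^{ij}=O(1)\ \ (j>i),\qquad E_n^{ii}=O(n^{-\delta}),\qquad E_n^{ij}=O(a_n^i/a_n^j)\ \ (j<i).$$
By (22) there are norms on the blocks and a $\kappa>0$ such that, for large $n$,
$$(n/(n-1))^{1/2}\,|I-a_n^iH_i|\le1-\kappa a_n^i.$$

We apply Lemma 4 to (30) twice. First take $z_n^i=n^\gamma\varepsilon^{-i}|R_n^i|$ with a small $\varepsilon>0$. Since $n^\gamma Y_n\to0$ and $\hat X_n\to0$, the inequality of the lemma holds with $\delta_n=c\varepsilon+o(1)$, where $c$ does not depend on $\varepsilon$. Hence $\hat X_n=O(n^{-\gamma})$ a.s.

Now take $z_n^i=|R_n^i|/(a_n^i)^{1/2}$. All the quantities $\|E_n^{ij}\|(a_n^j/a_n^i)^{1/2}$ decay like a power of $n$. Also $Y_n^j=O((a_n^j\log n)^{1/2})$ and $n^{-2\gamma}=o((a_n^k)^{1/2})$. So the lemma applies with $\delta_n\to0$, and $R_n^i=o((a_n^i)^{1/2})$ a.s. Finally,

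$$X_n^i-\theta^i=\hat X_n^i+\sum_{j<i}O(a_n^i/a_n^j)\hat X_n^j=Y_n^i+o((a_n^i)^{1/2})\qquad\text{a.s.},$$

which completes the proof. □

**Corollary 1.** *Under the assumptions of Theorem 3, let $\alpha_k<1$ and put $\alpha_{k+1}=1$. Then*

$$\limsup_{n\to\infty}\ \sum_{j=1}^k\frac{\|X_n^j-\theta^j\|^2}{2a_n^j\ell_n^j}=\sum_{j=1}^k(\alpha_{j+1}-\alpha_j)\max_{i\le j}\frac{\|\Sigma_i\|}{1-\alpha_i}\qquad a.s.$$

**Proof.** Put $w_i=(1-\alpha_i)x_i^\top\Sigma_i^{-1}x_i$. By (26), we have to maximize $\sum_iw_i\|\Sigma_i\|/(1-\alpha_i)$ subject to $w_i\ge0$ and $\sum_{i\ge j}w_i\le1-\alpha_j$ for all $j$.

Let $\beta_j$ be the maximum over $i\le j$ in the statement, and let $\beta_0=0$. The objective is at most

$$\sum_i\beta_iw_i=\sum_j(\beta_j-\beta_{j-1})\sum_{i\ge j}w_i\le\sum_j(\beta_j-\beta_{j-1})(1-\alpha_j)=\sum_j\beta_j(\alpha_{j+1}-\alpha_j).$$

Equality holds if, for each $j$, the amount $\alpha_{j+1}-\alpha_j$ is assigned to an index $i\le j$ at which $\beta_j$ is attained. □

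**Remark.** For $k=1$ the right-hand side is $\|\Sigma_1\|$, in agreement with the constant of Koval and Schwabe (2003). For $k=2$ it equals

$$\|\Sigma_1\|+\Big(\|\Sigma_2\|-\frac{1-\alpha_2}{1-\alpha_1}\|\Sigma_1\|\Big)^+ .$$

So the slow block affects the constant only when its asymptotic variance exceeds a threshold.
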